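# One counting lemma for parameter-free optimization under local smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Gabillon, and Valko (2019) analyze two algorithms, SequOOL and StroquOOL, that maximize a function without knowing its smoothness or the range of the noise. This note derives the guarantees of both from one deterministic lemma with a one-paragraph proof. The noiseless and low-noise theorems, including their exponential rates, follow with the published constants. The low-noise proof uses no probability, so that bound holds surely. The high-noise theorem is false as printed. The same lemma proves its bound within a factor of 4, for a power-of-two sampling schedule and at most $n$ children per cell. Counterexamples show that the published constant, the published schedule, and the unrestricted branching each fail.

**Keywords:** black-box optimization, hierarchical partitioning, simple regret, unknown noise

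## 1 Introduction

A learner with budget $n$ queries an unknown function $f:\mathcal X\to\mathbb R$ at points $x_1,x_2,\dots$ and receives $y_i=f(x_i)+\xi_i$. There are two kinds of feedback.

- **Deterministic feedback.** Every $\xi_i$ is zero.
- **Stochastic feedback.** Given $x_i$ and the past, $\xi_i$ has mean zero. Moreover $|\xi_i|\le b$, where $b$ is unknown.

The learner then recommends a point $x(n)$. Its simple regret is $r_n=f^\star-f(x(n))$, where $f^\star=f(x^\star)$ is the maximum of $f$.

**Prior work.** Unknown local smoothness was handled by SOO (Munos, 2011) without noise, and by StoSOO (Valko et al., 2013) and POO (Grill et al., 2015) with noise. The closest work is that of Bartlett, Gabillon, and Valko (2019), hereafter BGV, to whom the algorithms and the rates below are due. Their method was extended to planning (Bartlett, Gabillon, Healey, and Valko, 2019) and to multi-fidelity optimization (Fiegel et al., 2020). Sunkara and Tripathy (2026) apply their noiseless theorem to adaptive partitions. I know of no earlier simplification of their proof.

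**Existing tools.** Two ingredients are borrowed. The first is the counting principle of BGV, which descends from the analysis of SOO: a cell that is preferred to the optimal cell must be near-optimal, and such cells are few. The second is a union bound over only the cells that are actually sampled (Valko et al., 2013).

**Main results.** BGV state three regret theorems.

| Statement in BGV | What is proved here |
|---|---|
| SequOOL (their Theorem 5) | The same bound (Theorem 1) |
| StroquOOL, high noise (their Theorem 8) | It is false as printed (Proposition 1). A corrected form has the same rate (Theorem 2). |
| StroquOOL, low noise (their Theorem 10) | The same bound, now with probability one (Theorem 3) |

**Why is the proof simpler?** BGV run a separate induction for each algorithm. For StroquOOL they work on a concentration event in both regimes. They solve two equations for a depth and a sample size, round both solutions, and check that the rounded pair is reachable.

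Here each algorithm is viewed as a fixed list of *slots*, each of which opens one cell. Lemma 1 reduces the regret bound to finding enough slots of non-increasing size in that list, a question that does not involve the run. The target depth is any real number, so it needs no rounding, and reachability follows from the same count. At low noise, a single evaluation is already accurate enough. Probability enters only once, through Hoeffding's inequality at high noise.

The complete proofs are in Appendices A–D. They do not depend on the counterexamples in Appendix E.

## 2 Partition, assumption, near-optimality dimension, and slots

**Partitioning.** The cells of a rooted tree partition $\mathcal X$ at each depth $h\ge0$. The root is $\mathcal X$, and each cell splits into at most $K$ children. Each cell contains a fixed representative point, and its *value* is $f$ at that point. Fix a maximizer $x^\star$, and let $\mathcal P_h^\star$ be the cell of depth $h$ that contains it.

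**Assumption 1.** For some $\nu>0$ and $\rho\in(0,1)$, we have $f\ge f^\star-\nu\rho^h$ on $\mathcal P^\star_h$ for every $h\ge0$.

**Definition 1.** A cell of depth $h$ is *near-optimal* if the supremum of $f$ over it is at least $f^\star-3\nu\rho^h$. Let $N_h\ge1$ be the number of these cells. Given $C>1$, the *near-optimality dimension* $d$ is the least $d\ge 0$ such that $N_h\le C\rho^{-dh}$ for all $h$.

As in BGV, $d$ is taken to be finite. It enters only through the increasing function $\varphi(t)=Ct\rho^{-dt}$, which satisfies

$$hN_h\le\varphi(t)\qquad\text{for all integers }0\le h\le t. \tag{1}$$

**Tree-based learner.** To *open* a cell with $s$ evaluations is to query the representative of each of its children $s$ times. Following BGV, this costs $s$ units of budget. The *estimate* of a cell is the average of its evaluations.

A *slot* of depth $h$ and size $s$ is the following instruction:

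> Among the unopened cells of depth $h$ with at least $s$ evaluations, take one with the highest estimate and open it with $s$ evaluations. If there is no such cell, do nothing.

A *schedule* is a finite list of slots, executed by increasing depth and, within a depth, by non-increasing size. Depth 0 has a single slot, which opens the root unconditionally. A cell receives all its evaluations when its parent is opened, so its estimate does not change afterwards.

**Lambert's function.** Let $W$ be the inverse of $z\mapsto ze^z$ on $[0,\infty)$, and put $\lambda=\log(1/\rho)$. For $a>0$, the solution of $te^{at}=y$ is $W(ay)/a$. Hence

$$\rho^{\varphi^{-1}(y)}=\begin{cases}\rho^{\,y/C}&\text{if }d=0,\\ e^{-W(d\lambda y/C)/d}&\text{if }d>0.\end{cases} \tag{2}$$

For $x\ge e$ we have $W(x)\le\log x$, and so $e^{-W(x)}=W(x)/x\le(\log x)/x$. This inequality turns the theorems below into their corollaries. Finally, write $\Lambda=\sum_{j=1}^n1/j$.

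## 3 Deterministic optimization

### 3.1 The SequOOL algorithm

> **SequOOL.** Set $H=\lfloor n/\Lambda\rfloor$.
>
> 1. Open the root with one evaluation.
> 2. At each depth $h=1,\dots,H$, execute $\lfloor H/h\rfloor$ slots of size 1.
> 3. Output the evaluated point with the highest value.

The cost is at most $1+H\Lambda\le n+1$, as in BGV.

### 3.2 Analysis of SequOOL

Let $t\ge0$ be real and let $T\ge1$. A **$(t,T)$-chain** in a schedule is a choice of $N_h$ slots at every depth $0\le h\le t$, such that the chosen sizes, read in order of execution, are non-increasing and at least $T$.

The next two statements are proved in Appendix A.

**Lemma 1.** *Run a schedule that has a $(t,T)$-chain. Suppose that every cell with at least $T$ evaluations has an estimate within $\varepsilon$ of its value, and that $\varepsilon\le\nu\rho^h$ for all integers $1\le h\le t$. Then, among the cells with at least $T$ evaluations, any one with the highest estimate has value at least $f^\star-\nu\rho^t-2\varepsilon$.*

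**Theorem 1.** *Under Assumption 1 and deterministic feedback, SequOOL satisfies*

$$r_n\le\nu\rho^{H/C}\quad\text{if }d=0,\qquad\qquad r_n\le\nu e^{-W(d\lambda H/C)/d}\quad\text{if }d>0.$$

**Corollary 1.** *If $\tilde n=d\lambda H/C\ge e$, then $r_n\le\nu\,(\log\tilde n/\tilde n)^{1/d}$.*

### 3.3 Discussion for the deterministic feedback

All slots of SequOOL have the same size, so a chain only requires enough slots at each depth. The ordering of sizes matters for StroquOOL. There, a cell can compete for a slot only if its parent was opened by a slot at least as large.

## 4 Noisy optimization

### 4.1 The StroquOOL algorithm

> **StroquOOL.** Set $H=\lfloor n/(2(\Lambda+1)^2)\rfloor$.
>
> 1. Open the root with $H$ evaluations.
> 2. *Exploration.* At each depth $h=1,\dots,H$, execute slots $m=1,\dots,\lfloor H/h\rfloor$, where slot $m$ has size $\lfloor H/(hm)\rfloor$.
> 3. *Cross-validation.* For each power of two $T\le H$, take as a candidate the cell with the highest estimate among those with at least $T$ evaluations. Evaluate each candidate $\lceil H/2\rceil$ more times.
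> 4. Output the candidate whose new evaluations have the highest average.

Step 2 is the one in BGV's pseudocode. Call it the **harmonic** schedule.

The **dyadic** schedule instead has, at depth $h$, exactly $\lfloor H/(hT)\rfloor$ slots of size $T$ for each power of two $T\le H$. It is not new. BGV use powers of two to motivate their algorithm, and Fiegel et al. (2020) use geometric sizes. I also recall such schedules from an earlier version of StroquOOL and from its planning variant.

Both schedules respect the budget (Appendix B).

### 4.2 Analysis of StroquOOL

Assume $H\ge1$, since otherwise the published bounds are trivial. Then $n\ge8$. Fix $\delta\in(0,1)$ and put $L=\log(2n^2/\delta)$, so that $L>4$. As in BGV, let $\tilde h$ solve

$$4b^2L\,\varphi(\tilde h)=H\nu^2\rho^{2\tilde h}, \tag{3}$$

with $\tilde h=\infty$ if $b=0$. Define

$$\bar n=\frac{(d+2)\lambda\nu^2H}{4Cb^2L},\qquad \kappa=\begin{cases}1&\text{for the dyadic schedule,}\\ \min\{1+\tilde h,\ (1-\rho^d)^{-1}\}&\text{for the harmonic schedule,}\end{cases}$$

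with the convention $1/0=\infty$. The next two theorems hold under Assumption 1 for either schedule. They are proved in Appendix D.

**Theorem 2 (high-noise regime).** *If $b\sqrt L\ge\nu\rho^{\tilde h}$ and $K\le n$, then with probability at least $1-\delta$,*

$$r_n\le3\nu\,e^{-W(\bar n/\kappa)/(d+2)}+8b\sqrt{L/H}.$$

*For $K>n$, the same statement holds with $L=\log(2Kn/\delta)$ throughout.*

**Theorem 3 (low-noise regime).** *If $b\sqrt L\le\nu\rho^{\tilde h}$, then for every $K$ and every noise sequence with $|\xi_i|\le b$,*

$$r_n\le3\nu\rho^{H/(4C)}\quad\text{if }d=0,\qquad\qquad r_n\le3\nu e^{-W(d\lambda H/(4C))/d}\quad\text{if }d>0.$$

**Corollary 2.** *In Theorem 2, if $\bar n\ge e\kappa$, the first term is at most $3\nu(\kappa\log\bar n/\bar n)^{1/(d+2)}$. In Theorem 3, if $\tilde n=d\lambda H/(4C)\ge e$, then $r_n\le3\nu(\log\tilde n/\tilde n)^{1/d}$.*

### 4.3 Discussion for the stochastic feedback

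**Comparison with the published bounds.** BGV write their bounds with $H'=\lfloor n/(2(\log_2n+1)^2)\rfloor$ in place of $H$. Since $\Lambda\le\log_2n$ for $n\ge5$, we have $H'\le H$. Thus Theorem 3 implies their low-noise theorem.

Their high-noise theorem asserts that $r_n\le B$ with probability at least $1-\delta$, where

$$B=\nu\rho^{h'}+2b\sqrt{L/H'}$$

and $h'$ solves (3) with $H'$ in place of $H$. For the dyadic schedule and $K\le n$, Theorem 2 gives $r_n\le4B$.

For the harmonic schedule, $C$ is in addition replaced by $\kappa C$. On a fixed problem, $\kappa$ is bounded if $d>0$ and is $O(\log n)$ if $d=0$. So the announced rate $\widetilde O(n^{-1/(d+2)})$ does hold for the published algorithm.

**Why the high-noise statement has to change.** Theorem 2 falls short of the printed claim in three respects. The claim is false in each of them.

**Proposition 1.** *There are instances in the high-noise regime, with i.i.d. noise, that show the following.*

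1. *(Constant.) For large $n$, no algorithm guarantees $r_n\le B$ with probability $1-\delta$, even when $K=2$.*
2. *(Schedule.) For every constant $c$, the harmonic schedule can have $r_n>cB$ with probability greater than $\delta$, with $d=0$ and $K=n$.*
3. *(Branching.) If $K$ is unrestricted, the failure in part 2 occurs for both schedules.*

These failures correspond to three steps in BGV's proof. It applies the accuracy of cross-validation to a comparison made with exploration estimates. It lets the optimal cell compete for slots larger than its own number of evaluations. Its union bound counts $n$ cells, although up to $Kn$ may be evaluated.

## Appendix A. The counting lemma and the regret of SequOOL

**Proof of Lemma 1.** Let $k\ge1$ be the first depth such that either $k>t$, or $\mathcal P_k^\star$ is still unopened after the last chosen slot of depth $k$. The parent of $\mathcal P^\star_k$ was opened by a slot at least as large as the last chosen slot of depth $k-1$. So $\mathcal P^\star_k$ has at least $T$ evaluations, and it has enough evaluations for every chosen slot of depth $k$. Its value is at least $f^\star-\nu\rho^k$. If $k\le t$, then each of the $N_k$ chosen slots of depth $k$ preferred another cell to $\mathcal P_k^\star$. These $N_k$ distinct cells have at least $T$ evaluations, so their values are at least $f^\star-\nu\rho^k-2\varepsilon\ge f^\star-3\nu\rho^k$. Together with $\mathcal P^\star_k$ they form $N_k+1$ near-optimal cells, which is impossible. Hence $k>t$, and comparing the highest estimate with that of $\mathcal P_k^\star$ proves the claim. ∎

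**Proof of Theorem 1.** Let $t=\varphi^{-1}(H)$. By (1), $N_h\le\lfloor H/h\rfloor$ for $1\le h\le t$, so there is a $(t,1)$-chain. Lemma 1 with $\varepsilon=0$ gives $r_n\le\nu\rho^t$. By (2), this is the stated bound. ∎

## Appendix B. The budget of StroquOOL

There are at most $2\Lambda$ powers of two up to $H$, because $\sum_{j\le2^p}1/j\ge(p+1)/2$. With either schedule, depth $h\ge1$ therefore costs at most $2\Lambda H/h$. The root, the exploration, and the cross-validation together cost at most

$$H+2\Lambda^2H+2\Lambda H\le2(\Lambda+1)^2H\le n.$$

## Appendix C. The concentration event

Hoeffding's inequality, in its martingale form, states that the average of $s$ martingale differences with values in $[-b,b]$ exceeds $u$ in absolute value with probability at most $2e^{-su^2/(2b^2)}$.

**Lemma 2.** *With $L$ as in Theorem 2, the following holds with probability at least $1-\delta$. Every average formed by StroquOOL is within $b\sqrt{2L/s}$ of the true value, where $s$ is its number of evaluations.*

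**Proof.** At most $Kn$ averages are formed. The point and the sample size of the $j$-th one are determined before its evaluations are drawn. Conditionally on the past, it therefore fails with probability at most $2e^{-L}\le\delta/(Kn)$. Sum over $j$. ∎

## Appendix D. Proof of Theorems 2 and 3

Suppose that Lemma 1 applies with a power of two $T\le H$, and that all cross-validation averages are within $\eta$ of the true values. The output loses at most $2\eta$ against the candidate for $T$, so

$$r_n\le\nu\rho^t+2\varepsilon+2\eta. \tag{4}$$

**Low noise.** With either schedule, depth $h\ge1$ has at least $\lfloor H/h\rfloor-\lfloor H/(2h)\rfloor\ge\lfloor H/(2h)\rfloor$ slots of size 1. By (1), there is a $(t,1)$-chain whenever $\varphi(t)\le H/2$. Every average is surely within $b$ of the true value, so (4) with $\varepsilon=\eta=b$ gives

$$\varphi(t)\le H/2\ \text{ and }\ 2b\le\nu\rho^t\quad\Longrightarrow\quad r_n\le3\nu\rho^t. \tag{5}$$

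Take $t=\varphi^{-1}(H/4)$. By (3), the low-noise condition gives $\tilde h\ge t$. Hence $2b\le b\sqrt L\le\nu\rho^{\tilde h}\le\nu\rho^t$, and Theorem 3 follows from (5) and (2). ∎

**High noise.** Let $t$ solve

$$4b^2L\,\kappa\varphi(t)=H\nu^2\rho^{2t}, \tag{6}$$

so that $\rho^t=e^{-W(\bar n/\kappa)/(d+2)}$. Since $\kappa\ge1$, we have $t\le\tilde h$. The high-noise condition and (3) then give $\varphi(t)\le H/4$.

If $2b\le\nu\rho^t$, then (5) finishes the proof. Otherwise (6) shows that $M=\max\{1,\kappa\varphi(t)\}$ is at most $H$. Let $T$ be the largest power of two with $T\le H/M$. Both schedules have a $(t,T)$-chain, starting with the root slot.

- *Dyadic schedule.* For $1\le h\le t$, (1) gives $N_h\le\lfloor H/(hT)\rfloor$. Choose $N_h$ slots of size $T$.

- *Harmonic schedule.* Put $S_h=\sum_{j=1}^hjN_j$. At depth $h$, choose the $N_h$ indices $m$ with $S_{h-1}<hm\le S_h$. The products $hm$ increase along the chosen slots, so their sizes do not increase. These slots exist and have size at least $T$, because for $h\le t$,
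$$S_h\le\sum_{j=1}^h\varphi(j)\le\varphi(t)\sum_{i=0}^{h-1}\rho^{di}\le\kappa\varphi(t)\le H/T.$$

We have $T>H/(2M)$. On the event of Lemma 2 we may therefore take

$$\eta=2b\sqrt{L/H},\qquad \varepsilon=2b\sqrt{LM/H}=\max\{\eta,\nu\rho^t\},$$

where the last equality is (6). If $t\ge1$, then $M=\kappa\varphi(t)$ and $\varepsilon=\nu\rho^t$, as Lemma 1 requires. If $t<1$, the lemma places no restriction on $\varepsilon$. Now (4) gives $r_n\le3\nu\rho^t+4\eta$, which is Theorem 2. ∎

## Appendix E. Proof of Proposition 1

In all three examples, $\mathcal X=\{1,\dots,K\}^{\mathbb N}$, and a cell of depth $h$ consists of the sequences with a given prefix of length $h$. Let $\ell(x)$ be the length of the common prefix of $x$ and $x^\star$, with $\rho^\infty=0$. Take $\nu=1$ and $C=2$. Each example has $b\sqrt L\ge1$ for large $n$, so it lies in the high-noise regime.

**Part 1.** Take $K=2$, $b=1$, $\delta=1/2$, and noise uniform on $[-1,1]$. Set

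$$\rho=1-n^{-1/3},\qquad k=\lfloor\tfrac34\log_2n\rfloor,\qquad f(x)=-\rho^{\max\{k,\ell(x)\}}.$$

Assumption 1 holds, and $N_h\le2^h$ gives $\rho^{-d}\le2$. Thus $4L\varphi(k+1)=O(n^{3/4}\log^2n)$, while $H'\rho^{2k+2}$ has order $n/\log^2n$. So $h'\ge k+1$ for large $n$. Since $\rho^k-\rho^{k+1}\sim n^{-1/3}$, it follows that

$$B\le\rho^{k+1}+2\sqrt{L/H'}<\rho^k.$$

Draw $x^\star$ uniformly. For each fixed $x$,

$$\mathbb E[f(x)+\rho^k]\le(1-\rho)\,\mathbb E(\ell(x)-k)_+=(1-\rho)2^{-k}.$$

Couple the run of any algorithm on $f$ with its run on the constant function $-\rho^k$. The second run is independent of $x^\star$. At a query $x$, the two observation laws have total variation distance $(f(x)+\rho^k)/2$. There are at most $2n$ queries, so the runs differ with probability at most $n(1-\rho)2^{-k}=O(n^{-1/12})$.

The output of the second run has $\ell>k$ with probability $2^{-k-1}$. Hence, for some $x^\star$, we have $r_n=\rho^k>B$ with probability $1-o(1)$.

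**A function for parts 2 and 3.** Let $\rho=1/8$ and $x^\star=111\cdots$. Represent the cell with prefix $w$ by $w333\cdots$. Call the cell $1^{h-1}2$ the *decoy* of depth $h$; it is a sibling of $\mathcal P_h^\star$. Set $f(x)=-\rho^{\ell(x)}$, except that the representative of the decoy of depth $h$ has value $-\rho^h/2$.

Assumption 1 holds. At each depth only the optimal cell and the decoy are near-optimal, so $d=0$. If $\mathcal P^\star_h$ is never opened, then $r_n\ge\rho^h/2$. Let the noise be $\pm b$ with equal probabilities.

**Part 2.** Fix $k\ge2$ and $b=\rho^{k+1}$. Take $K=n$ large, so that in particular $H\ge k^4$.

We first show that for $h\le k$, the cell $\mathcal P_h^\star$ can only be opened by a slot of index $m\ge h$. The decoy has the same number of evaluations and a value larger by $\rho^h/2>2b$, so it is opened first. This settles $h\le2$. For $h\ge3$, induction shows that both cells have at most $\lfloor H/(h-1)^2\rfloor$ evaluations. This is too few for any slot $m\le h-2$, because $h(h-2)=(h-1)^2-1$ and $H\ge k^4$. So the decoy takes a slot $m\ge h-1$, and $\mathcal P_h^\star$ can only take a later one.

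Consequently, every cell strictly below $\mathcal P^\star_k$ has at most $S=H/k^2$ evaluations. If $\mathcal P^\star_{k+1}$ is opened, then with conditional probability at least $2^{-S-1}$ both of the following occur:

- Every noise term at $\mathcal P^\star_{k+2}$ is negative, so its estimate is below $-b$.
- At least $(n-1)/2\ge H$ of its siblings have non-negative average noise, so their estimates are at least $-b$.

Depth $k+2$ has at most $H$ slots, so $\mathcal P^\star_{k+2}$ is then never opened. It also stays unopened if its parent does. Thus $r_n\ge b/16$ with probability at least $2^{-S-1}$.

Take $\delta=2^{-S-2}$. For large $n$ we have $S/2\le L\le S$ and $H/3\le H'\le H$, so $1/(2k^2)\le L/H'\le3/k^2$. The equation defining $h'$ is

$$\rho^{2h'}=8h'b^2L/H'.$$

If $h'\ge2k$, its left side is at most $64^{1-k}b^2$ and its right side is at least $8b^2/k$, a contradiction. Hence $h'<2k$, and

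$$B\le b\sqrt{48/k}+2\sqrt3\,b/k\le11b/\sqrt k.$$

So $r_n\ge B\sqrt k/176$ with probability greater than $\delta$, and $k$ is arbitrary.

**Part 3.** Take $b=1$ and $\delta=1/4$. The bound $B$ does not depend on $K$ and tends to zero as $n$ grows. Fix $n$ with $cB<1/16$, and let $K\to\infty$.

With probability at least $1/2$, the estimate of $\mathcal P_1^\star$ is negative. With probability tending to one, at least $2H$ of its siblings receive only positive noise, and so have non-negative estimates. Either schedule has at most $2H$ slots at depth 1, so $\mathcal P_1^\star$ is then never opened. For large $K$, we therefore have $r_n\ge1/16>cB$ with probability greater than $1/4$. ∎
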